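# Exact Laws at Every Horizon for Gamma, Inverse Gaussian and other Stochastic Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ornstein–Uhlenbeck (OU) models of Barndorff-Nielsen and Shephard one prescribes the law of the instantaneous volatility. Returns depend instead on the integrated volatility $\tau(t)$, whose law is rarely explicit. We prescribe the law of $\tau(t)$ itself, for all $t$ at once. Let $Z$ be a subordinator with completely monotone Lévy density, for instance a Generalized Gamma Convolution. Let $\Phi$ be an unbounded Bernstein function and put $a(t)=t\Phi(1/t)$. We construct a continuous, infinitely divisible process $\tau$ with stationary increments such that $\tau(t)/t$ has the law of $Z(a(t))/a(t)$ for every $t>0$. Its increments are mixing when $a(t)\to\infty$. This gives models without leverage, with volatility clustering and even long memory, whose returns are exactly Variance Gamma, or exactly Normal Inverse Gaussian, at every horizon.

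Conversely, for infinitely divisible or reversible Markov volatility of finite positive variance, such closure under aggregation forces the autocorrelation to decay no faster than $t^{-3}$. In the infinitely divisible class, the autocorrelation $(1+\lambda t)^{-\alpha}$ is attainable if and only if $\alpha\le3$. For a single horizon OU models suffice: they produce every self-decomposable law on $[0,\infty)$.

*Keywords.* Aggregation, Bernstein function, Dirichlet mean, Generalized Gamma Convolution, inverse subordinator, stochastic volatility.

## 1 Introduction

Barndorff-Nielsen and Shephard (2001) (BNS) model a log price by
$$dx^*(t)=(\mu+\beta v(t))dt+v^{1/2}(t)dw(t),$$
where $v$ is a positive stationary process independent of the Brownian motion $w$. Equivalently in law,
$$x^*(t)=\mu t+\beta\tau(t)+w(\tau(t)),\qquad \tau(t)=\int_0^tv(s)ds. \tag{1.1}$$
The return over a horizon $t$ is Variance Gamma (VG) if $\tau(t)$ is Gamma. It is Normal Inverse Gaussian (NIG) if $\tau(t)$ is Inverse Gaussian (IG), and generalized hyperbolic if $\tau(t)$ is Generalized Inverse Gaussian (GIG).

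BNS take $v$ to be an OU process driven by a subordinator, or a superposition of such processes. The law of $v(t)$ can then be any self-decomposable law on $[0,\infty)$. The autocorrelation is $e^{-\lambda t}$, or a mixture of exponentials such as $(1+\lambda t)^{-\alpha}$. However, a convenient law for $v(t)$ is not inherited by $\tau(t)$. BNS (2003) study this gap through cumulants, tail behaviour and approximations.

James (2006) obtains exact descriptions when the driving process is a Gamma process. They involve Dirichlet process means whose densities contain the dilogarithm. Write $T_\theta$ for a Gamma variable with shape $\theta$ and scale 1. When $v(0)$ is a scale mixture of $T_\theta$, Section 3.3 of that paper gives
$$\tau(t)\overset d=T_{\theta(1+\lambda t)}\,S, \tag{1.2}$$
with an independent random factor $S$. The distributional difficulty lies in $S$. This raises the question of whether there is a stationary ergodic volatility for which $S$ is a constant at every horizon.

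**Definition 1.1.** A *clock* is a continuous nondecreasing process $\tau$ with $\tau(0)=0$ and stationary increments. It is *mixing* if $\mathrm{Cov}(F(\tau),G(\tau(s+\cdot)-\tau(s)))\to0$ as $s\to\infty$, for all bounded measurable $F,G$. Given a subordinator $Z$, a process $\tau$ is *$Z$-closed* if for every $t>0$ there are $a,c>0$ with $\tau(t)\overset d=cZ(a)$.

For a Gamma or IG subordinator, closure says exactly that every $\tau(t)$ is Gamma, or that every $\tau(t)$ is IG. There are two obvious closed processes. The first is $\tau=Z$. It gives the Lévy models of Madan, Carr and Chang (1998) and Barndorff-Nielsen (1998), which have no volatility clustering. The second is $\tau(t)=tZ(1)$, which is not ergodic.

The other constructions known to us meet only part of the requirement. Heyde and Leonenko (2005), Finlay and Seneta (2006), and Leonenko, Petherick and Sikorskii (2012) obtain dependent returns with an exact law at one horizon, by summing a stationary sequence. Carr, Geman, Madan and Yor (2007) use self-similar additive processes, and James and Zhang (2011) use quantile clocks. These two constructions prescribe the laws at all horizons but give up stationary increments.

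### 1.1 Proposal and outline

Section 3 settles the problem at one horizon within the BNS class. Every self-decomposable law on $[0,\infty)$ is the law of $\tau(\Delta)$ in exactly one stationary OU model with a given $\lambda$.

The main result is Theorem 4.1. For every $Z$ with completely monotone Lévy density it constructs a family of $Z$-closed clocks, indexed by unbounded Bernstein functions. The simplest Gamma member is mixing and satisfies (1.2) with $S=t/(1+\lambda t)$.

Section 5 shows that closure forces power law memory when the volatility has finite variance and is infinitely divisible or reversible Markov. Theorem 5.2 turns this into a necessary and sufficient condition for a class of autocorrelations containing $e^{-\lambda t}$ and $(1+\lambda t)^{-\alpha}$. Section 6 describes the extremal model in elementary terms. Section 7 gives examples, including a planar point process with negative binomial counts in all axis-parallel rectangles.

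The tools are classical. Stationary regenerative sets are treated by Fitzsimmons and Taksar (1988). Poisson superpositions of their local times appear in Owada and Samorodnitsky (2015). It is also well known that a local time is exponentially distributed at an independent exponential time; see Bertoin (1999). The new step is to run each local time at its own exponentially distributed speed, so that every deterministic horizon acts as an exponential one.

**Remark 1.** The *exponent* of a variable $W\ge0$ is $-\log\mathbb E e^{-\omega W}$. A process is *infinitely divisible* if all its finite dimensional laws are. Prices are always given by the first formula in (1.1), with $w$ independent of $\tau$, so there is no leverage term. The explicit laws we obtain are those of single returns over arbitrary horizons, not joint laws of several returns.

## 2 Preliminaries

### 2.1 Some points about GGC and Bernstein functions

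Say that a subordinator $Z$ is of *class $\mathscr B$* if it has a nonzero completely monotone Lévy density $\rho$. By Bernstein's theorem, $\rho(x)=\int y^{-1}e^{-x/y}m(dy)$ for a $\sigma$-finite measure $m$ on $(0,\infty)$. Hence $Z(1)$ has exponent
$$\psi(\omega)=\gamma_0\omega+\int_0^\infty\frac{\omega y}{1+\omega y}\,m(dy),\qquad\gamma_0\ge0. \tag{2.1}$$

A Generalized Gamma Convolution (GGC) has exponent $\gamma_0\omega+\int_{(0,\infty)}\log(1+\omega x)\nu(dx)$. Every nonconstant GGC generates a subordinator of class $\mathscr B$. Examples are the Gamma, GIG, LogNormal and Pareto laws (Bondesson 1992).

Following James (2006), a GGC is *finite* (FGGC) of mass $\theta$ if $\gamma_0=0$ and $\nu=\theta H$ for a probability measure $H$. By the identity of Cifarelli and Regazzini (1990), it then has the law of $T_\theta M_{\theta H}$. Here $M_{\theta H}>0$ is the mean of a Dirichlet process with shape $\theta H$, independent of $T_\theta$.

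A *Bernstein function* has the form
$$\Phi(p)=k+dp+\int_0^\infty(1-e^{-px})\Pi(dx),\qquad k,d\ge0,$$
and $d=\lim_{p\to\infty}\Phi(p)/p$ is its drift. We use the following case of Theorem 7.3 of Schilling, Song and Vondraček (2012). For a nonzero finite measure $\pi$ on $[0,\infty)$,
$$\Phi(p)=\Big(\int\frac{\pi(d\lambda)}{p+\lambda}\Big)^{-1} \tag{2.2}$$
is a Bernstein function. Its drift is $1/\pi([0,\infty))$.

### 2.2 Stationary inverse subordinators

Fix an unbounded Bernstein function $\Phi$ and put
$$a(t)=t\,\Phi(1/t),\qquad c(t)=1/\Phi(1/t), \tag{2.3}$$
so that $a(t)c(t)=t$. Let $(S_x)_{x\ge0}$ be the subordinator with $\mathbb Ee^{-pS_x}=e^{-x\Phi(p)}$, sent to $\infty$ at rate $k$. Since $\Phi$ is unbounded, $S$ is strictly increasing until it is killed.

Define two measures on $[0,\infty)$ by
$$U(dz)=\int_0^\infty\mathbb P(S_x\in dz)\,dx,\qquad \eta(dz)=d\,\delta_0(dz)+\big(k+\Pi(z,\infty)\big)dz.$$
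Their Laplace transforms are $1/\Phi(p)$ and $\Phi(p)/p$. Therefore
$$\eta*U=\text{Lebesgue measure on }[0,\infty). \tag{2.4}$$

Let $Q$ be the $\sigma$-finite product measure under which a delay $D$ has distribution $\eta$ and $S$ has its own law. Set
$$L(t)=\mathrm{Leb}\{x\ge0:D+S_x\le t\}.$$
The path $L$ is continuous and nondecreasing, with $L(0)=0$. Writing $Q[\cdot]$ for integration, (2.4) says that $Q[L(t)]=t$.

**Lemma 2.1.**

(i) *If $F\ge0$ is measurable and vanishes at the zero path, then $Q[F(L(s+\cdot)-L(s))]=Q[F(L)]$ for all $s\ge0$.*

(ii) *For $t,x>0$,*
$$\int_0^\infty Q\big(L(\xi t)>x\big)e^{-\xi}d\xi=a(t)\,e^{-x/c(t)}.$$

(iii) *If $a(t)\to\infty$ as $t\to\infty$, then for each $u>0$ we have $Q[L(u)(L(s+u)-L(s))]\to0$ as $s\to\infty$.*

**Proof.** (i) Let $x_s=\inf\{x:D+S_x>s\}$ and $O=D+S_{x_s}-s\in[0,\infty]$. On $\{O=\infty\}$ the path $L(s+\cdot)-L(s)$ is zero. On $\{O<\infty\}$, by the strong Markov property, it is built from the delay $O$ and a fresh copy of $S$ in the same way that $L$ is built from $(D,S)$.

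Let $\eta_s$ be the restriction of $Q(O\in\cdot)$ to $[0,\infty)$. Then
$$(\eta_s*U)[0,t]=Q[L(s+t)-L(s)]=t.$$
Taking Laplace transforms gives $\eta_s=\eta$, which proves (i).

(ii) We have $L(u)>x$ if and only if $D+S_x<u$. With $p=1/t$, the integral is therefore
$$Q\big[e^{-p(D+S_x)}\big]=p^{-1}\Phi(p)e^{-x\Phi(p)}.$$

(iii) For $s>u$, the Markov property and (2.4) give
$$Q[L(u)(L(s+u)-L(s))]=\int_0^uU(s-z,s+u-z]\,dz\le u\,U(s-u,s+u].$$
Now $U=\sum_{n\ge1}G^{*n}$, where $G$ has Laplace transform $1/(1+\Phi)$. The hypothesis says that $\Phi(p)/p\to\infty$ as $p\to0$, so $G$ is defective or has infinite mean. In the first case $U$ is finite and the bound tends to zero. In the second it tends to zero by the renewal theorem (Feller 1971, XI.1). ∎

## 3 Laws at one horizon for BNS OU models

Let $dv(t)=-\lambda v(t)dt+dZ_*(\lambda t)$, where the subordinator $Z_*$ has exponent $\psi_*$. The possible stationary laws are exactly the self-decomposable laws on $[0,\infty)$ (Wolfe 1982; Jurek and Vervaat 1983; BNS 2001). The exponent $\varphi$ of $v(0)$ satisfies
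$$\varphi(\omega)=\int_0^\infty\psi_*(\omega e^{-y})dy,\qquad\psi_*(\omega)=\omega\varphi'(\omega).$$

Fix $\Delta>0$ and put $b=1-e^{-\lambda\Delta}$. Then
$$\lambda\tau(\Delta)=b\,v(0)+\int_0^\Delta(1-e^{-\lambda(\Delta-y)})Z_*(d\lambda y).$$
The two terms are independent, so $\lambda\tau(\Delta)$ has exponent
$$\int_0^b\frac{\psi_*(\omega u)}{u(1-u)}du=\int_0^\infty\psi_*(b\omega e^{-y})\frac{dy}{1-be^{-y}}. \tag{3.1}$$

The measure $U_b(dy)=dy/(1-be^{-y})$ has Laplace transform $\sum_{j\ge0}b^j/(p+j)$. By (2.2) it is the measure $U$ of a Bernstein function $\Phi_b$. Let $\eta_b$ be the corresponding measure $\eta$. It is a probability measure, because $\Phi_b(p)/p\to1$ as $p\to0$. Identity (2.4) now inverts (3.1).

**Theorem 3.1.** *Fix $\Delta>0$ and a random variable $W\ge0$.*

(i) *Suppose $W$ is self-decomposable. For each $\lambda>0$ there is a stationary OU model, unique in law, with $\tau(\Delta)\overset d=W$. If $\chi$ is the exponent of $\lambda W$, the exponent of $v(0)$ is given by*
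$$\varphi(b\omega)=\int_{[0,\infty)}\chi(\omega e^{-z})\,\eta_b(dz). \tag{3.2}$$

(ii) *If such models exist for a sequence $\lambda\to0$, then $W$ is self-decomposable.*

**Proof.** (i) Self-decomposable laws are closed under scaling, convolution, convolution powers and weak limits. So (3.2) defines a self-decomposable law, and hence a stationary OU model.

Fix $\omega$ and let $g(y)=\omega e^{-y}\chi'(\omega e^{-y})$. By concavity of $\chi$ we have $0\le g\le\chi(\omega)$. Differentiating (3.2) gives
$$\psi_*(b\omega e^{-y})=\int g(y+z)\eta_b(dz).$$
Integrate this against $U_b(dy)$. By (2.4), the exponent (3.1) equals $\int_0^\infty g(y)dy=\chi(\omega)$.

For uniqueness, suppose that (3.1) equals $\chi(\omega)$ for some $\psi_*$. Replace $\omega$ by $\omega e^{-z}$ and integrate against $\eta_b(dz)$. By (2.4) this gives (3.2).

(ii) The density of $U_b$ lies between $1$ and $1/(1-b)$. So the exponent of $bv(0)/\lambda$ lies between $1-b$ times the exponent of $W$ and the exponent of $W$ itself. As $b\to0$, the law of $W$ is a weak limit of self-decomposable laws. ∎

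GIG laws are self-decomposable. Thus for every $\lambda$ there are BNS models whose daily returns have any prescribed generalized hyperbolic law. Theorem 5.1 will show that no OU model of finite positive variance is closed at all horizons.

## 4 Laws at every horizon

Let $Z$ be of class $\mathscr B$, with exponent (2.1). Let $\Phi$ be an unbounded Bernstein function, with $a,c,Q$ as in Section 2.2. Take a Poisson process $(Y_j,\xi_j,L_j)$ with intensity
$$m(dy)\;e^{-\xi}d\xi\;Q(L\in\cdot).$$
Each point is a volatility shock with size $Y_j$, speed $\xi_j$ and cumulative profile $L_j$. Define
$$\tau(t)=\gamma_0t+\sum_jY_j\,L_j(\xi_jt). \tag{4.1}$$

**Theorem 4.1.** *For such $Z$ and $\Phi$ the following hold.*

(i) *The process (4.1) is an infinitely divisible clock, and for all $s\ge0$ and $t>0$,*
$$\frac{\tau(s+t)-\tau(s)}{t}\ \overset d=\ \frac{Z(a(t))}{a(t)},\qquad a(t)=t\,\Phi(1/t). \tag{4.2}$$

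(ii) *If $a(t)\to\infty$ as $t\to\infty$, the clock is mixing.*

(iii) *If $\Phi$ has drift 1, then $\tau(t)=\int_0^tv(s)ds$ for a stationary process $v$ with $v(s)\overset d=Z(1)$. If also $\sigma^2=\mathrm{Var}\,Z(1)<\infty$, then $v$ has the continuous autocorrelation $r(t)=\frac12\,(t\,c(t))''$.*

**Proof.** (i) Write $a=a(t)$ and $c=c(t)$, and fix $y$. By Lemma 2.1(ii), the nonzero values of $yL(\xi t)$ have total mass $a$ and are exponentially distributed with mean $yc$. By the exponential formula for Poisson processes, $\tau(t)$ has exponent
$$\gamma_0t\omega+a\int\frac{\omega yc}{1+\omega yc}\,m(dy)=a\,\psi(c\omega).$$
Thus $\tau(t)$ is finite and has the law of $cZ(a)$, where $c=t/a$.

The terms of (4.1) are nonnegative, continuous and nondecreasing. The series therefore converges uniformly on bounded intervals, and $\tau$ is continuous.

Apply Lemma 2.1(i) with shift $\xi s$, for each fixed $(y,\xi)$. It shows that the nonzero shifted terms $Y_j[L_j(\xi_j(s+\cdot))-L_j(\xi_js)]$ form a Poisson process whose intensity does not depend on $s$. So the increments are stationary. Splitting the intensity into equal parts proves infinite divisibility.

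(ii) Let $A=\sum_i\omega_i\tau(t_i)$ and $B_s=\sum_i\omega_i'[\tau(s+t_i)-\tau(s)]$ be finite sums with $t_i\le T$. Suppose the coefficients are nonnegative and each set sums to at most $\omega$. Use the exponential formula together with the identity
$$(1-e^{-x})+(1-e^{-x'})-(1-e^{-x-x'})=(1-e^{-x})(1-e^{-x'}).$$
This gives
$$0\le\log\frac{\mathbb Ee^{-A-B_s}}{\mathbb Ee^{-A}\,\mathbb Ee^{-B_s}}\le\iint J_s(y,\xi)\,m(dy)e^{-\xi}d\xi,$$
where
$$J_s(y,\xi)=Q\Big[\big(1\wedge\omega yL(\xi T)\big)\big(1\wedge\omega y[L(\xi s+\xi T)-L(\xi s)]\big)\Big].$$
By Lemma 2.1(iii), $J_s\to0$ pointwise. Also $J_s\le Q[1\wedge\omega yL(\xi T)]$, which is integrable by (i). Hence $\mathrm{Cov}(e^{-A},e^{-B_s})\to0$. The variables $e^{-A}$ span a dense subspace of $L^2(\sigma(\tau))$, so the clock is mixing.

(iii) With drift 1 we have $S_{x'}\ge S_x+x'-x$ for $x'>x$, so each $L_j$ is Lipschitz. By monotone convergence, $\tau$ is absolutely continuous. Put
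$$v_n(s)=n[\tau(s+1/n)-\tau(s)],\qquad v(s)=\limsup_nv_n(s).$$
Then $v$ is measurable and stationary, and $\tau(t)=\int_0^tv$. By Fubini's theorem and stationarity, $v_n(s)\to v(s)$ almost surely for each fixed $s$. Since $a(1/n)\to1$, (4.2) gives $v(s)\overset d=Z(1)$.

If $\sigma^2<\infty$, the second moments converge as well. So $v_n(s)\to v(s)$ in $L^2$, uniformly in $s$, and $r$ is continuous. Finally,
$$2\sigma^2\int_0^t(t-u)r(u)du=\mathrm{Var}\,\tau(t)=\sigma^2a(t)c(t)^2=\sigma^2t\,c(t).$$
Differentiate twice. ∎

**Corollary 4.1.** *Let $Z$ be of class $\mathscr B$ with finite variance, and let $\pi$ be a probability measure on $(0,\infty)$. There is a stationary volatility with marginal law that of $Z(1)$ and autocorrelation*
$$r(t)=\int(1+\lambda t)^{-3}\pi(d\lambda),$$
*whose integral is a mixing, infinitely divisible clock satisfying (4.2). Here $1/a(t)=\int(1+\lambda t)^{-1}\pi(d\lambda)$.*

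**Proof.** Take $\Phi$ as in (2.2). It has drift 1, and $a$ has the stated form, so $a(t)\to\infty$. Moreover $t\,c(t)=\int t^2(1+\lambda t)^{-1}\pi(d\lambda)$, and the second derivative of $t^2/(1+\lambda t)$ is $2(1+\lambda t)^{-3}$. ∎

**Remark 2.** When $\sigma^2<\infty$, the variance of $\tau(t)/t$ is $\sigma^2/a(t)$. Thus $a(t)$ is an effective sample size, and the condition in (ii) is also necessary. For Gamma and IG volatility, (4.2) says that fitting the same family to $\tau(t)$ by its mean and variance makes no error.

## 5 The special nature of the cubic autocorrelation

The autocorrelations in Corollary 4.1 all decay like $t^{-3}$ or more slowly. This restriction does not come from our construction.

In this section $v\ge0$ is a measurable stationary process with variance in $(0,\infty)$ and continuous autocorrelation $r$, and $\tau(t)=\int_0^tv$.

**Theorem 5.1.** *Suppose that $\tau$ is $Z$-closed for some subordinator $Z$, and that either*

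(a) *$\tau$ is infinitely divisible, or*

(b) *$v(t)$ is a function of $M(t)$ for a stationary reversible Markov process $M$.*

*Then for every $t>0$,*
$$r(t)\ \ge\ \frac{\big(\int_0^tu\,r(u)du\big)^2}{t^2\int_0^t(t-u)r(u)du}. \tag{5.1}$$
*In particular $\inf_{t\ge1}t^3r(t)>0$. If $Z$ is a Gamma process, the right side of (5.1) may be doubled. Equality then holds for all $t$ if and only if $r(t)=(1+\lambda t)^{-3}$ for some $\lambda\ge0$.*

**Proof.** We first show that $\Psi_t=-\log\mathbb Ee^{-\omega\tau(t)}$ is concave in $t$ for each $\omega>0$. It is continuous, so midpoint concavity is enough.

In case (a), let $\Lambda$ be the Lévy measure on $[0,\infty)^3$ of the increments over three adjacent intervals of lengths $h,t,h$. By stationarity,
$$\Psi_{t+2h}+\Psi_t-2\Psi_{t+h}=-\int e^{-\omega x_2}(1-e^{-\omega x_1})(1-e^{-\omega x_3})\Lambda(dx)\le0.$$

In case (b), put $F_t(x)=\mathbb E[e^{-\omega\tau(t)}\mid M(0)=x]$. Conditioning on $M(s)$ and using reversibility gives
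$$e^{-\Psi_{s+t}}=\mathbb E[F_s(M(0))F_t(M(0))].$$
By Cauchy–Schwarz, $2\Psi_{s+t}\ge\Psi_{2s}+\Psi_{2t}$.

Next put
$$V(t)=2\int_0^t(t-u)r(u)du,\qquad g(t)=V(t)/t.$$
Closure implies that $Z(1)$ has finite positive variance and that $V(t)>0$ for $t>0$. Compare means and variances in $\tau(t)\overset d=cZ(a)$. This shows that $ac$ is a constant multiple of $t$, and that $c$ is a constant multiple of $g(t)$.

Let $\psi$ be the exponent of $Z(1)$ and let $f(u)=\psi(u)/u$. This is a constant plus the Laplace transform of the tail of the Lévy measure, so $f>0$, $f'<0$ and $f''>0$. Since $\Psi_t=ac\,\omega f(c\omega)$, the function $t\mapsto tf(\omega g(t))$ is concave for every $\omega>0$. Using $2g'+tg''=V''$, this reads
$$\omega f'(\omega g)V''+t\,\omega^2g'^2f''(\omega g)\le0.$$
As $\omega$ is arbitrary,
$$V''\ge K\,\frac{t\,g'^2}{g},\qquad K=\sup_{u>0}\frac{uf''(u)}{|f'(u)|}. \tag{5.2}$$
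We have $K\ge1$. Otherwise $|f'(u)|\ge|f'(1)|/u$ for $u\ge1$, which contradicts $f>0$. Substituting $V''=2r$ and $g'(t)=2t^{-2}\int_0^tur(u)du$ in (5.2) gives (5.1).

In particular $r\ge0$. Hence
$$t^3r(t)\ \ge\ \int_0^tur(u)du\cdot\frac{\int_0^tur(u)du}{\int_0^tr(u)du}.$$
Both factors are positive and nondecreasing in $t$, so $\inf_{t\ge1}t^3r(t)>0$.

For a Gamma process, $uf''(u)/|f'(u)|\to2$ as $u\to\infty$, so $K\ge2$. Finally,
$$(t/g)''=g^{-2}\big(2tg'^2/g-V''\big).$$
So equality in the doubled bound means that $t/g=t^2/V$ is affine. This function tends to 1 at zero and is at least 1. It therefore equals $1+\lambda t$ with $\lambda\ge0$, which is equivalent to $r(t)=(1+\lambda t)^{-3}$. ∎

Theorem 5.1 excludes every finite superposition of OU processes with finite variance, and also the Heston model.

A general superposition has autocorrelation $r(t)=\mathbb Ee^{-tR}$, where $R$ is the random decay rate (Barndorff-Nielsen 2001). When $R$ is a GGC, our necessary and sufficient conditions meet.

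**Theorem 5.2.** *Let $Z$ be of class $\mathscr B$ with finite variance. Let $r(t)=\mathbb Ee^{-tR}$, where $R$ is a GGC that is not identically zero. The following are equivalent.*

(i) *There is a stationary volatility with marginal law that of $Z(1)$ and autocorrelation $r$, whose integral is infinitely divisible and $Z$-closed.*

(ii) *$R$ is an FGGC of mass $\theta\le3$.*

*When they hold, the clock can be taken to be mixing. In particular, for $\alpha,\lambda>0$, the autocorrelation $(1+\lambda t)^{-\alpha}$ is attainable if and only if $\alpha\le3$.*

**Proof.** Assume (ii). By the Beta–Gamma calculus,
$$R\overset d=T_\theta M_{\theta H}\overset d=T_3\,B\,M_{\theta H}.$$
The factors are independent and $B$ is $\mathrm{Beta}(\theta,3-\theta)$, with $B=1$ if $\theta=3$. Hence $r(t)=\mathbb E(1+tBM_{\theta H})^{-3}$, and Corollary 4.1 applies.

If (ii) fails, then either $R$ has positive drift or $\nu[\varepsilon,\infty)>3$ for some $\varepsilon>0$. In the first case $r$ decays exponentially. In the second, $r(t)\le(1+\varepsilon t)^{-\nu[\varepsilon,\infty)}$. Either way $t^3r(t)\to0$, and Theorem 5.1 rules out (i).

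The last assertion is the case $R=\lambda T_\alpha$. ∎

A weaker obstruction remains without assumptions (a) and (b).

**Proposition 5.1.** *Suppose that $\mathbb Ev(0)^4<\infty$, that $r\ge0$, and that $v$ is strongly mixing at an exponential rate. Then $\tau$ is not $Z$-closed for any subordinator $Z$.*

**Proof.** Let $\kappa_j(t)$ be the cumulants of $\tau(t)$. Let $C_3(u,u')$ be the joint cumulant of $v(0),v(u),v(u+u')$. Then
$$\kappa_3(t)=6\iint_{u,u'>0,\ u+u'<t}(t-u-u')\,C_3(u,u')\,du\,du'.$$
By the covariance inequality of Davydov (1968), $r(u)$ decays exponentially in $u$, and $C_3(u,u')$ decays exponentially in $\max(u,u')$. So for some $\varepsilon>0$,
$$\kappa_j(t)=A_jt-B_j+O(e^{-\varepsilon t}),\qquad j=2,3.$$
Here $B_2=2\,\mathrm{Var}\,v(0)\int_0^\infty ur(u)du>0$.

For $cZ(a)$ the ratio $\kappa_1\kappa_3/\kappa_2^2$ is a positive constant $C$ that does not depend on $a$ or $c$. Closure would therefore give
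$$\mathbb Ev(0)\;t\,(A_3t-B_3)=C(A_2t-B_2)^2+o(1).$$
Comparing constant terms gives $B_2=0$, a contradiction. ∎

## 6 Option pricing densities and likelihoods for the cubic model

The extremal case $a(t)=1+\lambda t$, $c(t)=t/(1+\lambda t)$ has a direct construction from rectangular shocks. It needs only convexity of the Lévy density.

Fix $\lambda>0$. Let $Z$ be driftless, with a nonzero convex $C^2$ Lévy density $\rho$, and put $\rho_1(y)=y^2\rho''(y)/2$. For a birth time $s\in\mathbb R$ and a lifetime $l>0$ define
$$h_{s,l}(u)=\frac{1\{s<u\le s+l\}}{1+\lambda l},\qquad \mathsf B(ds,dl)=\frac{2\lambda^2}{(1+\lambda l)^3}\,ds\,dl.$$
Let $(s_j,l_j,Y_j)$ be a Poisson process with intensity $\mathsf B(ds,dl)\rho_1(y)dy$, and set
$$v(u)=\sum_jY_j\,h_{s_j,l_j}(u). \tag{6.1}$$
Write $\tau(t)=\tau^-(t)+\tau^+(t)$, where the two terms collect the shocks with $s_j\le0$ and $s_j>0$ respectively.

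**Proposition 6.1.** *The process (6.1) is stationary and its integral is a mixing clock. The processes $\tau^-$ and $\tau^+$ are independent, and*
$$\tau^-(t)\overset d=c(t)Z(1),\qquad\tau^+(t)\overset d=c(t)Z(\lambda t),\qquad\tau(t)\overset d=\frac{t\,Z(1+\lambda t)}{1+\lambda t}.$$

**Proof.** Stationarity and independence are immediate. Let $I=\int_0^th_{s,l}(u)du$ and $c=c(t)$. We claim that for $x>0$,
$$\mathsf B(I>x,\ s\le0)=(1-x/c)_+^2,\qquad \mathsf B(I>x,\ s>0)=\lambda t\,(1-x/c)_+^2. \tag{6.2}$$

By scaling, take $\lambda=1$. Put $z=1/(1+l)$, so that $\mathsf B$ becomes $2z\,ds\,dz$. The event $I>x$ requires $\min(t,l)>x/z$, that is, $x/t<z<1-x$. This interval is nonempty exactly when $x<c$, and its length is then $1-x/c$.

For such $z$, the admissible $s\le0$ have measure $(1-x-z)/z$. The admissible $s>0$ have measure $t-x/z$. The two quantities in (6.2) are thus
$$2\int_{x/t}^{1-x}(1-x-z)\,dz=(1-x/c)^2,\qquad 2\int_{x/t}^{1-x}(tz-x)\,dz=t(1-x/c)^2.$$

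So in both parts, the nonzero values of $I/c$ follow the $\mathrm{Beta}(1,2)$ law. Multiplying such a variable by $y$ gives the density $2(y-x)_+/y^2$. Since $\rho$ and $\rho'$ vanish at infinity,
$$\int_0^\infty\frac{2(y-x)_+}{y^2}\,\rho_1(y)\,dy=\int_x^\infty(y-x)\rho''(y)\,dy=\rho(x). \tag{6.3}$$
Hence $\tau^-(t)/c$ and $\tau^+(t)/c$ have Lévy densities $\rho$ and $\lambda t\rho$, as claimed.

A fixed shock cannot meet two intervals that are sufficiently far apart. Mixing now follows by dominated convergence, as in Theorem 4.1(ii). ∎

Condition on all shocks born by time 0, including their lifetimes. Then $q=\tau^-(t)$ is known, and the return over $[0,t]$ has conditional law
$$\int \mathrm N\big(\mu t+\beta[q+c(t)z],\ q+c(t)z\big)\,\mathbb P(Z(\lambda t)\in dz).$$
For Gamma or IG volatility this is a single integral against an elementary density, at every maturity. In the OU-$\Gamma$ model, the corresponding formula (James 2006, Proposition 3.4) needs a further integral over a Dirichlet mean.

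**Remark 3.** Let $\psi_1$ be the exponent with Lévy density $\rho_1$. By (6.3), $\omega^2\psi(\omega)=2\int_0^\omega(\omega-u)\psi_1(u)du$, so $\psi_1=\frac12(\omega^2\psi)''$. The integrated variances over intervals $I_1,\dots,I_n$ have joint exponent
$$\int\psi_1\Big(\sum_{i=1}^n\omega_i\int_{I_i}h_{s,l}(u)du\Big)\,\mathsf B(ds,dl).$$
This is the input to the Fourier-Cosine likelihood formula of James (2006, Proposition 4.2). It can be computed from $\psi$ without knowing $\rho$.

## 7 Examples

In the first two examples, $a$ and $c$ are given by (2.3) for any unbounded Bernstein function, and $A=x-\mu t$.

### 7.1 Variance Gamma returns

Let $\psi(\omega)=\theta\log(1+\zeta\omega)$. Then $\tau(t)$ is Gamma with shape $\kappa=\theta a(t)$ and scale $\zeta c(t)$. Put $g^2=\beta^2+2/(\zeta c(t))$. Every return over a horizon $t$ has density
$$\frac{2e^{\beta A}}{\sqrt{2\pi}\,\Gamma(\kappa)\,(\zeta c(t))^{\kappa}}\Big(\frac{|A|}{g}\Big)^{\kappa-1/2}K_{\kappa-1/2}(g|A|),$$
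where $K_\nu$ is the modified Bessel function.

### 7.2 Normal Inverse Gaussian returns

Let $\psi(\omega)=\delta(\sqrt{\gamma^2+2\omega}-\gamma)$. Then $\tau(t)$ is IG with parameters
$$\delta_t=\delta\sqrt{t\,a(t)},\qquad\gamma_t=\gamma\sqrt{a(t)/t}.$$
Put $\alpha_t^2=\beta^2+\gamma_t^2$. Every return over a horizon $t$ has density
$$\frac{\alpha_t\delta_t}{\pi}\,e^{\delta_t\gamma_t+\beta A}\,\frac{K_1\big(\alpha_t\sqrt{\delta_t^2+A^2}\big)}{\sqrt{\delta_t^2+A^2}}.$$

### 7.3 Long memory

By Theorem 5.2, both families can be combined with $r(t)=(1+\lambda t)^{-\alpha}$ for any $0<\alpha\le3$. In that case
$$a(t)=\frac{t^2}{2\int_0^t(t-u)(1+\lambda u)^{-\alpha}du}.$$
When $\mu=\beta=0$, squared returns over disjoint intervals have the same covariances as the integrated variances. For $\alpha\le1$ these covariances are not summable.

Alternatively, take $\Phi(p)=p^{2h-1}$ with $1/2<h<1$. For any $Z$ of class $\mathscr B$, Theorem 4.1 gives a mixing clock with
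$$\tau(t)\overset d=t^{2h-1}Z(t^{2-2h}).$$
If $\sigma^2<\infty$, then $\mathrm{Var}\,\tau(t)=\sigma^2t^{2h}$. So there are continuous nondecreasing processes with stationary increments, Gamma or IG marginals, and exactly the covariance of fractional Brownian motion with Hurst index $h$.

### 7.4 Negative binomial counts

Run an independent unit Poisson process on a mixing Gamma clock. The result is a stationary, mixing, simple point process whose count in every interval is negative binomial.

The two classical negative binomial processes each lack one of these properties. The compound Poisson process is not simple, and the mixed Poisson process is not ergodic. Diggle and Milne (1983) raised the problem of finding a stationary, ergodic, simple point process with negative binomial quadrat counts. The construction of Section 6 gives one for rectangular quadrats of a fixed orientation.

**Proposition 7.1.** *For $\theta,\zeta,\lambda>0$ there is a stationary, mixing, simple point process in $\mathbb R^2$ with the following property. Its count in every axis-parallel rectangle with sides $t_1,t_2$ is negative binomial, with mean $\theta\zeta t_1t_2$ and shape $\theta(1+\lambda t_1)(1+\lambda t_2)$.*

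**Proof.** For $\rho(y)=\theta e^{-y}/y$ one finds
$$\rho_1(y)=\theta e^{-y}\Big(\frac y2+1+\frac1y\Big),\qquad\rho_1''(y)=\theta e^{-y}\Big(\frac y2+\frac1y+\frac2{y^2}+\frac2{y^3}\Big)>0.$$
So $\rho_2(y)=y^2\rho_1''(y)/2$ is positive. Take a Poisson process with intensity $\mathsf B(ds,dl)\,\mathsf B(ds',dl')\,\rho_2(y)dy$, and put
$$v(u,u')=\zeta\sum_jY_j\,h_{s_j,l_j}(u)\,h_{s_j',l_j'}(u').$$
This field is stationary. Apply (6.2) and (6.3) once in each coordinate. The integral of $v$ over the rectangle is then Gamma, with shape $\theta(1+\lambda t_1)(1+\lambda t_2)$ and scale $\zeta c(t_1)c(t_2)$.

The Cox process with intensity $v$ is therefore simple and has the stated counts. Each shock has bounded support, so the argument of Theorem 4.1(ii) shows that Laplace functionals of $v$ over distant bounded sets factorize in the limit. The Cox process has Laplace functional $f\mapsto\mathbb E\exp(-\int(1-e^{-f})v)$, so it is mixing too. ∎

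Nothing is claimed about counts in sets of other shapes.

## References

Barndorff-Nielsen, O. E. (1998). Processes of normal inverse Gaussian type. *Finance Stoch.* **2**, 41–68.

Barndorff-Nielsen, O. E. (2001). Superposition of Ornstein–Uhlenbeck type processes. *Theory Probab. Appl.* **45**, 175–194.

Barndorff-Nielsen, O. E. and Shephard, N. (2001). Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. Roy. Statist. Soc. B* **63**, 167–241.

Barndorff-Nielsen, O. E. and Shephard, N. (2003). Integrated OU processes and non-Gaussian OU-based stochastic volatility models. *Scand. J. Statist.* **30**, 277–295.

Bertoin, J. (1999). Subordinators: examples and applications. *Lecture Notes in Math.* **1717**, 1–91. Springer.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer.

Carr, P., Geman, H., Madan, D. B. and Yor, M. (2007). Self-decomposability and option pricing. *Math. Finance* **17**, 31–57.

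Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18**, 429–442.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**, 691–696.

Diggle, P. J. and Milne, R. K. (1983). Negative binomial quadrat counts and point processes. *Scand. J. Statist.* **10**, 257–267.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Finlay, R. and Seneta, E. (2006). Stationary-increment Student and variance-gamma processes. *J. Appl. Probab.* **43**, 441–453.

Fitzsimmons, P. J. and Taksar, M. (1988). Stationary regenerative sets and subordinators. *Ann. Probab.* **16**, 1299–1305.

Heyde, C. C. and Leonenko, N. N. (2005). Student processes. *Adv. in Appl. Probab.* **37**, 342–365.

James, L. F. (2006). Laws and likelihoods for Ornstein Uhlenbeck-Gamma and other BNS OU stochastic volatility models with extensions. arXiv:math/0604086.

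James, L. F. and Zhang, Z. (2011). Quantile clocks. *Ann. Appl. Probab.* **21**, 1627–1662.

Jurek, Z. J. and Vervaat, W. (1983). An integral representation for selfdecomposable Banach space valued random variables. *Z. Wahrsch. Verw. Gebiete* **62**, 247–262.

Leonenko, N. N., Petherick, S. and Sikorskii, A. (2012). A normal inverse Gaussian model for a risky asset with dependence. *Statist. Probab. Lett.* **82**, 109–115.

Madan, D., Carr, P. and Chang, E. (1998). The variance gamma process and option pricing. *European Finance Rev.* **2**, 79–105.

Owada, T. and Samorodnitsky, G. (2015). Functional central limit theorem for heavy tailed stationary infinitely divisible processes generated by conservative flows. *Ann. Probab.* **43**, 240–285.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

Wolfe, S. J. (1982). On a continuous analogue of the stochastic difference equation $X_n=\rho X_{n-1}+B_n$. *Stochastic Process. Appl.* **12**, 301–312.
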